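# HOW FAINT CAN DETECTABLE SIGNALS BE? MINIMAX RATES FOR MANY GENERALIZED LINEAR MODELS WITH A FINITELY SMOOTH LINK

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $p$ generalized linear models observed on $n$ replicates of a fixed design, and test whether a contrast of the coefficients is nonzero in at least $s$ of them. Each model has its own nuisance parameters. For $s\ge\sqrt p$, the detection boundary of Qiu, Chen and Nettleton (2018) is zero, which leaves open how faint the signals may be. Assuming sub-exponential, weakly dependent responses and $\log p\le n/(\log n)^5$, we show that for a known link of Hölder smoothness $\alpha>1$, the worst-case smallest detectable contrast has order

$$\min_{k\ \mathrm{even},\ 2\le k\le\log p}\ \Big(\frac ps\Big)^{1/k}\Big\{\Big(\frac kn\Big)^{1/2}p^{-1/(2k)}+\Big(\frac{k^2}{n\log p}\Big)^{\alpha/2}\Big\}$$

for every $1\le s\le p$. The lower bound holds for one fixed link in a Gaussian 2-by-2 factorial experiment, and it is matched by a test that does not use $s$. For $s=p^{1-\kappa}$ with $\kappa<1/2$, the classical normal-means rate holds for this link if and only if $n^{\alpha-1}(\log p)^\alpha\gtrsim\sqrt p$. If also $\kappa>0$ and $n$ is a power of $\log p$, the detectable contrast is a negative power of $\log p$, whereas the classical rate is polynomially small in $p$. A cubic spline link with one knot already has the worst-case exponent for $\alpha=3$ when $0<\kappa<1/2$ and $n=p^\xi$ with $\xi\ge1/28$.

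*Key words and phrases.* Detection boundary, generalized linear model, incidental parameters, minimax lower bound, moment matching.

## 1. Introduction.

Experiments in genomics record a very large number of responses on a few replicates of a simple design. A separate regression is fitted to each response, and one asks whether some contrast, such as an interaction, is nonzero for any of them. Pooling the responses can reveal effects much too small to be seen in a single fit. However, each response brings its own nuisance parameters, and the biases caused by estimating them are pooled as well. This paper determines what those biases cost when the link function has finite smoothness.

Qiu, Chen and Nettleton (2018), hereafter QCN, studied this problem for general likelihoods with Lipschitz second derivatives. In their setting, a fraction $p^{-\kappa}$ of the $p$ responses carry a signal of size $t$, and the signal strength $\tilde r$ is of order $nt^2/\log p$. They proved that a multi-level thresholding test is consistent when $\tilde r$ exceeds the boundary $\mathrm{DB}(\kappa)$ of Ingster (1997) and Donoho and Jin (2004). Their conditions include $\log p=o(n^{1/3})$ and a sufficiently accurate estimate of the null mean of the statistic. For $\kappa\le1/2$ one has $\mathrm{DB}(\kappa)=0$. On this half of the phase diagram, their results give detection of every fixed $\tilde r>0$ and place no limit on further improvement.

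Normal theory suggests that a large improvement is possible. For $s$ nonzero normal means of unknown signs, the minimax rate is

$$nt^2\asymp\log(1+\sqrt p/s)\tag{1.1}$$

[Baraud (2002); Collier, Comminges and Tsybakov (2017)]. This is of order $p^{\kappa-1/2}$ when $s=p^{1-\kappa}$ and $\kappa\le1/2$. We show that (1.1) cannot be reached under the regularity conditions of QCN, and we find the rate that replaces it in the worst case. For instance, let $n=(\log p)^4$ and $\kappa=1/4$. Then (1.1) gives $nt^2\asymp p^{-1/4}$, while in a Gaussian model satisfying those conditions the minimax rate is

$$nt^2\asymp(\log p)^{-2}(\log\log p)^{-7/2}.$$

The likelihood in this example is completely known and has four parameters per response.

The accumulation of bias from incidental parameters goes back to Neyman and Scott (1948). Corrections for estimation are developed in Hahn and Newey (2004) and, to any fixed order, in Bonhomme, Jochmans and Weidner (2024). In signal detection, Delaigle, Hall and Jin (2011) and Zhong, Chen and Xu (2013) examined how inexact null distributions affect particular thresholding tests. The closest lower bounds known to us concern tolerant testing, where the null hypothesis is deliberately enlarged to a ball; see Ingster (2001) and Kania et al. (2025). Our null hypothesis is exact. The main step of our lower bound shows that a smooth null curve can nevertheless act as a tolerance region, and identifies the width of that region.

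Several tools are borrowed. The duality between polynomial approximation and moment matching comes from Lepski, Nemirovski and Spokoiny (1999) and Cai and Low (2011). Smooth curves that control all polynomials in two variables were discovered by Diederich and Fornæss (1982). Our test uses the split-sample Taylor estimator of Koltchinskii and Li (2023), applied to a band-limited approximation. Tests that combine estimated sums of powers appear in He et al. (2021).

Section 2 sets out the models and defines the rate. Section 3 constructs a test attaining it, and Section 4 gives the matching lower bound, which is the main result. Section 5 derives the phase diagram and treats the spline link. Section 6 discusses the scope of the results. All proofs are in the Appendix.

## 2. Models and hypotheses.

Fix a $q\times m$ design matrix $Z$ of rank $m$ and a contrast matrix $D$ with $m$ columns. Let $Y_{ij}\in\mathbf R^q$ contain the measurements of response $j$ in replicate $i$, for $i=1,\ldots,n$ and $j=1,\ldots,p$. Its mean $\mu_j$ satisfies

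$$g(\mu_j)=Z\beta_j,$$

where the known link $g$ is applied componentwise. The signal in response $j$ is $\psi_j=D\beta_j$. We test

$$H_0:\psi_j=0\ \text{ for all } j\quad\text{vs.}\quad H_a(s,t):|\psi_j|\ge t\ \text{ for at least } s\text{ indices } j.\tag{2.1}$$

The risk of a test is its largest type I error plus its largest type II error, both taken over all parameter values allowed by (2.1). Let $\mathcal R(s,t)$ be the infimum of the risk over all tests.

A function is of class $C^\alpha$ if its derivative of order $r=\lceil\alpha\rceil-1$ is Hölder continuous with exponent $\alpha-r$. In particular, $\alpha=3$ means a Lipschitz second derivative. The upper bound uses the following conditions, in which $A_0$ is a fixed constant.

C1. The components of the $\mu_j$ lie in a known compact interval. On a neighborhood of this interval, $g$ is strictly increasing and of class $C^\alpha$, where $\alpha>1$.

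C2. For each $j$, the vectors $Y_{1j},\ldots,Y_{nj}$ are i.i.d. and $\mathrm E\exp(|Y_{1j}|/A_0)\le2$.

C3. $\mathrm{Var}(\sum_jV_j)\le A_0\sum_j\mathrm{Var}(V_j)$ whenever each $V_j$ is a square-integrable function of $Y_{1j},\ldots,Y_{nj}$.

Condition C2 covers normal, binomial, Poisson and negative binomial responses, with any unknown dispersion parameters in a compact subset of $(0,\infty)$. Condition C3 holds for independent responses. For independent experimental units it also follows from the geometric $\rho$-mixing assumption A3 of QCN, because maximal correlation tensorizes [Witsenhausen (1975)].

The lower bounds are proved in one special case.

*Interaction in a factorial design.* Let $Z=I_4$ and $D=(1,-1,-1,1)$, and suppose that

$$Y_{ij}\overset{\mathrm{ind}}\sim N(\mu_j,I_4),\qquad\mu_j\in[-3,3]^4,\qquad\psi_j=g(\mu_{j1})-g(\mu_{j2})-g(\mu_{j3})+g(\mu_{j4}).\tag{2.2}$$

If $\alpha\ge3$ and $g'\ge1/2$, then $g^{-1}$ has a locally Lipschitz second derivative. The log-likelihood of an observation $y$ and its first two derivatives in $\beta$ then have Lipschitz constants $C(1+|y|)$ on compact sets, and the two derivatives obey the same bound. Hence (2.2) satisfies the regularity assumptions A1–A3 of QCN, with nonsingular Fisher information.

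Write $L=\log p$, and let $\mathcal K$ be the set of even integers in $[2,L]$. For real $k>0$ and $1/p\le\varepsilon\le1$, define

$$v_k=\sqrt{\frac kn}\,p^{-1/(2k)},\qquad b_k=\Big(\frac k{\sqrt{nL}}\Big)^\alpha,\qquad R(\varepsilon)=\min_{k\in\mathcal K}\varepsilon^{-1/k}(v_k+b_k).\tag{2.3}$$

The terms $v_k$ and $b_k$ correspond to the noise and the bias in estimating the average of $|\psi_j|^k$. If $b_k$ is deleted, $R(s/p)$ has the order given by (1.1).

## 3. Multi-level product test.

We begin with an estimator of one signal whose bias can be tuned. Let $\Psi(\mu)=D(Z'Z)^{-1}Z'g(\mu)$, so that $\psi_j=\Psi(\mu_j)$. After a smooth cutoff outside the range of the means, $\Psi$ is a compactly supported $C^\alpha$ function on $\mathbf R^q$.

Fix a real Schwartz function $W$ whose Fourier transform equals one near the origin and vanishes outside the unit ball. For $\omega\ge1$, let $\Psi_\omega$ be the convolution of $\Psi$ with $\omega^qW(\omega\,\cdot)$.

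Take $2N$ replicates of one response, and let $\tilde\mu$ be the mean of the first $N$. For each $r<N$, form $r$ disjoint groups of size $\lfloor N/r\rfloor$ from the other $N$, with means $\bar Y_{r,1},\ldots,\bar Y_{r,r}$. Define

$$\hat\psi=\Psi_\omega(\tilde\mu)+\sum_{r=1}^{N-1}\frac1{r!}\Psi_\omega^{(r)}(\tilde\mu)\big[\bar Y_{r,1}-\tilde\mu,\ldots,\bar Y_{r,r}-\tilde\mu\big].\tag{3.1}$$

**LEMMA 1.** *Under* C1 *and* C2, *there are constants $c_0,C>0$ such that, for $N\ge\alpha$ and $1\le\omega\le c_0N$,*

$$|\mathrm E\hat\psi-\psi|\le C\omega^{-\alpha},\qquad(\mathrm E|\hat\psi-\psi|^2)^{1/2}\le C\big(N^{-1/2}+\omega^{-\alpha}e^{C\omega^2/N}\big).$$

Multiplying $k$ independent copies of $\hat\psi$ raises the ratio of signal to bias to the power $k$. For each $k\in\mathcal K$, put $N=\lfloor n/(2k)\rfloor$ and $\omega=c_1\sqrt{nL}/k$, with $c_1$ a small constant. Compute (3.1) on $k$ disjoint sets of $2N$ replicates to obtain $\hat\psi_j^{(1)},\ldots,\hat\psi_j^{(k)}$, and set

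$$U_{jk}=\prod_{l=1}^{k/2}\big\langle\hat\psi_j^{(2l-1)},\hat\psi_j^{(2l)}\big\rangle,\qquad S_k=\max\Big\{\Big|\sum_{j=1}^pU_{jk}\Big|,\ \max_j|U_{jk}|\Big\}.$$

Let $\bar Y_j$ be the mean of all $n$ replicates. The multi-level product test rejects $H_0$ if

$$\max_{k\in\mathcal K}\frac{S_k^{1/k}}{p^{1/k}(v_k+b_k)}>A\qquad\text{or}\qquad\max_j|\Psi(\bar Y_j)|>A\sqrt{L/n}.\tag{3.2}$$

**THEOREM 1.** *Assume* C1–C3 *and let $\eta\in(0,1)$. There are constants $A$, $C$ and $p_0$, not depending on $n$, $p$ or $s$, with the following property. If $p\ge p_0$ and $n\ge C\log p$, then for every $1\le s\le p$ the test* (3.2) *has risk at most $\eta$ against $H_a(s,CR(s/p))$.*

The test needs neither the sparsity level nor an estimate of the null mean of its statistic.

## 4. Detection lower bound.

We now construct a link for which Theorem 1 cannot be improved. Let $T_N$ be the Chebyshev polynomial of degree $N$, and define

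$$G_0(w)=\sum_{l\ge1}2^{-l^3}\,T_{2^{l^2}}(w),\qquad-1\le w\le1.$$

Since $|T_N^{(r)}|\le N^{2r}$ on $[-1,1]$, the function $G_0$ is infinitely differentiable. Choose $G\in C^\infty[-1,1]$ with $|G|\le1$, such that $G=0$ on $[-1,-1/2]$ and $G(w)=G_0(2w-1)$ on $[0,1]$. Then $G(1)\ge1/2$.

For a polynomial $P$, let $\|P\|_*$ denote the sum of the absolute values of its coefficients.

**LEMMA 2.** *There is a constant $C_0\ge e$ such that, for every integer $M\ge0$:*

(i) *if $Q(w)$ has degree at most $M$, then $|Q(1)|\le C_0^M\sup_{[-1,-1/2]}|Q|$;*

(ii) *if $P(w,y)$ has degree at most $M$ in each variable, then*

$$\|P\|_*\le C_0^M\sup_{|w|\le1}|P(w,G(w))|.$$

By part (ii), the graph of $G$ controls polynomials as well as a solid square does, apart from the value of $C_0$. In the language of complex analysis, the graph is not pluripolar. The existence of smooth curves with this property is due to Diederich and Fornæss (1982). We give a direct proof for the curve used here.

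The link contains a periodic copy of this curve at every dyadic scale. Let $o_l$ be the midpoint of $[1+1/(l+1),1+1/l]$. Let $\chi$ be a smooth function supported in $(-1/2,1/2)$ and equal to one on $[-1/4,1/4]$, and put $\chi_l(u)=\chi\{l(l+1)(u-o_l)\}$. Define

$$g_\alpha(u)=u+\gamma(u),\qquad\gamma(u)=c_*\sum_{l\ge1}2^{-\alpha l}\chi_l(u)\,G\{\cos(2^lu)\}.\tag{4.1}$$

The summands have disjoint supports in $[1,2]$. For each fixed $r$, the $r$th derivative of the $l$th summand is $O(2^{(r-\alpha)l})$. Their $C^\alpha$ norms are therefore uniformly bounded, and $\gamma\in C^\alpha$. We fix $c_*>0$ so small that $|\gamma'|\le1/2$.

**THEOREM 2.** *Let $\alpha>1$, and consider model* (2.2) *with the link $g_\alpha$. For each $\eta\in(0,1)$ there are constants $c>0$ and $n_0$ such that*

$$\mathcal R\big(s,cR(s/p)\big)\ge1-\eta$$

*whenever $n,p\ge n_0$, $\log p\le n/(\log n)^5$ and $1\le s\le p$.*

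Theorems 1 and 2 show that $R(s/p)$ is the minimax detection rate for $g_\alpha$, and that no model satisfying C1–C3 has a larger rate. The two bounds differ only by a constant factor, and the same link serves for all $n$, $p$ and $s$.

The form of $b_k$ can be read from the construction. On part of the parameter space, the null set is a periodic curve with period of order $\tau=k/\sqrt{nL}$ and height of order $\tau^\alpha=b_k$. Even $p$ responses together reveal only about $k$ Fourier coefficients of the distribution of the nuisance parameter within a period. By Lemma 2, polynomials of that degree cannot distinguish the curve from a strip of the same height. The nuisance parameters can then be arranged to imitate the first $k$ moments of signals lying well outside the strip.

When $s=p$, Step 1 of the proof uses an alternative in which all the $\psi_j$ are equal. Thus, in this model, a common interaction cannot be estimated uniformly at a rate faster than $(n\log p)^{-\alpha/2}$, whatever bias correction is used.

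## 5. Phase diagram.

We first consider sample sizes that are a power of the dimension. For $\zeta>0$, let $K$ be the largest even integer with $0\le K<1/\zeta$, and define

$$\vartheta(\kappa,\zeta)=\max\Big\{\zeta-\frac{2\kappa}K,\ \frac{1-2\kappa}{K+2}\Big\},\tag{5.1}$$

where the first entry is omitted if $K=0$.

**COROLLARY 1.** *Let $s\asymp p^{1-\kappa}$ with $0\le\kappa<1/2$, and let $p\to\infty$.*

(i) *$R(s/p)$ has the classical order* (1.1) *if and only if $n^{\alpha-1}L^\alpha\gtrsim\sqrt p$.*

(ii) *Let $n\asymp p^\xi$ with $\xi>0$, $\zeta=(\alpha-1)\xi$ and $nt^2=p^{-\theta}$. If $\theta<\vartheta(\kappa,\zeta)$, then $\mathcal R(s,t)\to0$ under* C1–C3. *If $\theta>\vartheta(\kappa,\zeta)$, then $\mathcal R(s,t)\to1$ in model* (2.2) *with the link $g_\alpha$.*

For $0<\kappa<1/2$, the exponent has infinitely many changes of slope as $\xi$ decreases to zero. Table 1 lists the first ranges for $\alpha=3$, the smoothness assumed by QCN.

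TABLE 1. *The critical exponent for $\alpha=3$*

| Sample size $n\asymp p^\xi$ | $\vartheta$ |
|---|---|
| $\xi\ge1/4$ | $1/2-\kappa$ |
| $1/8\le\xi<1/4$ | $\max\{2\xi-\kappa,\ (1-2\kappa)/4\}$ |
| $1/12\le\xi<1/8$ | $\max\{2\xi-\kappa/2,\ (1-2\kappa)/6\}$ |

For smaller samples, the rate takes a single closed form.

**COROLLARY 2.** *Let $s\asymp p^{1-\kappa}$ with $0<\kappa\le1/2$, and let $n,p\to\infty$ with $(\log n)^2\le L\le n/(\log n)^5$. Then*

$$\frac{nR(s/p)^2}L\asymp\Big(\frac Ln\Big)^{(\alpha-1)(1-2\kappa)}\Big(\log\frac nL\Big)^{-2\kappa-2\alpha(1-2\kappa)}.\tag{5.2}$$

The left-hand side is on the scale of the strength $\tilde r$ of QCN. So (5.2) gives, in the worst case over links, the speed at which the detectable strength approaches $\mathrm{DB}(\kappa)=0$. At $\kappa=1/2$ it is $1/\log(n/L)$, compared with $1/L$ for normal means. When $n$ is a power of $L$, no finite value of $\alpha$ restores the classical rate.

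The link $g_\alpha$ is intricate because it is least favorable in all regimes at once. An elementary link suffices for the first several phases.

**THEOREM 3.** *Consider model* (2.2) *with the cubic spline link $g(\mu)=\mu+\max(\mu,0)^3$. Let $s\asymp p^{1-\kappa}$, $n\asymp p^\xi$ and $nt^2=p^{-\theta}$, where $0<\kappa<1/2$ and $\xi\ge1/28$. As $p\to\infty$:*

(i) *if $\theta<\vartheta(\kappa,2\xi)$, then $\mathcal R(s,t)\to0$;*

(ii) *if $\theta>\vartheta(\kappa,2\xi)$, then $\mathcal R(s,t)\to1$.*

In particular, one knot makes the classical exponent unattainable for $1/28\le\xi<1/4$.

## 6. Discussion.

Three points delimit these results.

*Uniformity.* The lower bounds apply to tests whose errors are controlled for all values of the nuisance parameters. The least favorable nuisance distributions depend on $n$ and $p$, and they differ between the hypotheses. We make no claim for nuisance parameters drawn from one fixed density, as in condition B2 of QCN. The power theorem of QCN concerns fixed $\tilde r$ and is consistent with our results.

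*Analytic links.* The bound is a worst case over links of a given finite smoothness. It does not assert a loss for the log or logit link. It shows that a proof of (1.1) for such links at small sample sizes must use more than finitely many derivatives.

*Constants and designs.* For $\kappa>1/2$, the rate (2.3) is of order $\sqrt{L/n}$, and we do not address its leading constant. The upper bound is proved only for replicated designs.

## APPENDIX

Throughout, $p$ is sufficiently large and $L\le n$. The letter $C$ denotes constants that do not depend on $n$, $p$, $s$ or the degrees involved. We use three facts about (2.3):

$$R(\varepsilon)\le C\sqrt{L/n};\tag{A.1}$$

$$R(\varepsilon)\ge\sqrt{L/(2n)}\quad\text{if }\varepsilon\le p^{-3/4};\tag{A.2}$$

$$v_k/b_k\le Cv_K/b_K\quad\text{if }0<k\le K\le L.\tag{A.3}$$

For (A.1), take $k\in\mathcal K$ with $k\ge L/2$. For (A.2), note that $\varepsilon^{-2/k}v_k^2\ge(k/n)e^{L/(2k)}$. For (A.3), the ratio $v_k/b_k$ is proportional to $k^{1/2-\alpha}e^{-L/(2k)}$. This increases up to $k=L/(2\alpha-1)$ and changes by a bounded factor between there and $k=L$.

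**PROOF OF LEMMA 1.** The Jackson and Bernstein inequalities for band-limited approximation give

$$\|\Psi_\omega-\Psi\|_\infty\le C\omega^{-\alpha},\qquad\|\Psi_\omega^{(r)}\|_\infty\le C^r(1+\omega^{r-\alpha}),\quad r\ge1.$$

By C2 and Bernstein's moment inequality, $(\mathrm E|\tilde\mu-\mu|^r)^{1/r}\le C\sqrt{r/N}$ for $1\le r\le2N$.

Given $\tilde\mu$, the arguments of each multilinear form in (3.1) are independent with mean $\mu-\tilde\mu$. Hence $\mathrm E(\hat\psi\mid\tilde\mu)$ is the Taylor polynomial of $\Psi_\omega$ of degree $N-1$, centered at $\tilde\mu$ and evaluated at $\mu$. The expected absolute remainder is at most

$$C^N\omega^{N-\alpha}/N!\le\omega^{-\alpha}(C\omega/N)^N.$$

This is at most $\omega^{-\alpha}$ when $c_0$ is small, which proves the bias bound.

Next, for $1\le r<N$,

$$\mathrm E\prod_{i=1}^r|\bar Y_{r,i}-\tilde\mu|^2\le\mathrm E\big(Cr/N+|\tilde\mu-\mu|^2\big)^r\le(Cr/N)^r.$$

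The $r$th summand of (3.1) therefore has $L_2$ norm at most $(1+\omega^{r-\alpha})(C/\sqrt{rN})^r$. We have $\sum_{r\ge1}(C/\sqrt{rN})^r\le CN^{-1/2}$. The Cauchy–Schwarz inequality also gives

$$\sum_{r\ge1}(x/\sqrt r)^r\le\sum_{r\ge1}x^r/\sqrt{r!}\le e^{x^2},$$

which we apply with $x=C\omega/\sqrt N$. Finally, $\Psi_\omega(\tilde\mu)-\psi$ has $L_2$ norm at most $C(N^{-1/2}+\omega^{-\alpha})$. Adding these bounds proves the lemma. □

**PROOF OF THEOREM 1.** If $n/L$ is large enough, Lemma 1 applies for all $k\in\mathcal K$. Since $\omega^2/N\le4c_1^2L/k$, we may choose $c_1$ so that the exponential factor in the lemma is at most $p^{1/(2k)}$. Then, for a constant $C_1$,

$$|\mathrm E\hat\psi_j-\psi_j|\le C_1(v_k+b_k),\qquad(\mathrm E|\hat\psi_j-\psi_j|^2)^{1/2}\le C_1p^{1/(2k)}(v_k+b_k).\tag{A.4}$$

Put $a_j=|\mathrm E\hat\psi_j|$. Independence of the $k$ copies gives

$$\mathrm EU_{jk}=a_j^k,\qquad\mathrm EU_{jk}^2\le(\mathrm E|\hat\psi_j|^2)^k.$$

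Under $H_0$, these relations and C3 imply

$$\mathrm ES_k^2\le(A_0+2)\{C_1p^{1/k}(v_k+b_k)\}^{2k}.$$

The first event in (3.2) thus has probability at most $(A_0+2)\sum_{k\ge2}(C_1/A)^{2k}$. Under either hypothesis, Bernstein's inequality and the Lipschitz property of $\Psi$ give

$$P\Big\{\max_j|\Psi(\bar Y_j)-\psi_j|>C\sqrt{L/n}\Big\}\le1/p.\tag{A.5}$$

Fix $A\ge C_1$ large enough that the type I error is at most $\eta/2$.

Now assume $H_a(s,t)$ with $t\ge A'AR(s/p)$, where $A'$ is a large constant. If $s<p^{1/4}$, then (A.2) and (A.5) show that the second event in (3.2) has probability at least $1-1/p$.

Suppose that $s\ge p^{1/4}$. Let $k$ attain the minimum in $R(s/p)$, and write $B=Ap^{1/k}(v_k+b_k)$. Then $t\ge A'Bs^{-1/k}$, and the test rejects if $S_k>B^k$. By (A.4), each index with $|\psi_j|\ge t$ has $a_j\ge t/2$. For every $j$,

$$\mathrm EU_{jk}^2\le(a_j^2+B^2p^{-1/k})^k.$$

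Let $\mathcal J=\{j:a_j\ge4B\}$ and $J_0=8A_0\eta^{-1}e^{k/16}$.

First assume $|\mathcal J|\ge J_0$. For $j\in\mathcal J$, the Paley–Zygmund inequality gives $P(U_{jk}>B^k)\ge e^{-k/16}/4$. The number of these exceedances has mean at least $2A_0/\eta$. By C3, its variance is at most $A_0$ times its mean. It is therefore positive with probability at least $1-\eta/2$, and in that case $S_k>B^k$.

Next assume $|\mathcal J|<J_0$. Since $k\le L$, we have $J_0\le s/2$ for large $p$. The sum $V=\sum_{j\notin\mathcal J}U_{jk}$ then has mean

$$\Lambda\ge(s/2)(t/2)^k\ge(A'/4)^kB^k,$$

and

$$\mathrm{Var}(V)\le A_02^k\{(4B)^k\Lambda+B^{2k}\}\le2A_0(32/A')^k\Lambda^2.$$

For $A'$ large, uniformly in $k$, we obtain $V>\Lambda/2>(1+J_0)B^k$ with probability at least $1-\eta/2$. On the other hand, $S_k\le B^k$ would imply $V\le(1+|\mathcal J|)B^k$. Hence the test rejects with probability at least $1-\eta/2$. □

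**PROOF OF LEMMA 2.** The case $M=0$ is trivial. For a fixed interval $I$, every polynomial $Q$ of degree at most $M$ satisfies $\|Q\|_*\le C_I^M\sup_I|Q|$, as follows by expanding it in the Chebyshev polynomials of $I$. This proves (i).

Applying the same bound in each variable, and changing variables affinely in $w$, reduces (ii) to

$$\sup_{|w|\le1,\,|y|\le1/2}|P(w,y)|\le C^M\sup_{|w|\le1}|P(w,G_0(w))|.\tag{A.6}$$

Let $I\subset[-1,1]$ be a closed interval of length $\delta$. Let $\mathfrak g$ be the Green function of $\mathbf C\setminus I$ with pole at infinity. The explicit formula for $\mathfrak g$ gives $\mathfrak g\le\log(8/\delta)$ on $[-1,1]$. If $Q$ has degree at most $J$, then $\log|Q|-(J/N)\,\mathfrak g\circ T_N$ is subharmonic outside $T_N^{-1}(I)\subset[-1,1]$ and bounded above near infinity. The maximum principle yields

$$\sup_{[-1,1]}|Q|\le(8/\delta)^{J/N}\sup_{T_N^{-1}(I)}|Q|.\tag{A.7}$$

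Write $\delta_l=2^{-l^3}$, $N_l=2^{l^2}$ and $F_l=\sum_{i=1}^l\delta_iT_{N_i}$, with $F_0=0$ and $N_0=1$. Define

$$m_l=\sup_{|w|\le1,\,|a|\le1}\big|P\big(w,F_{l-1}(w)+\delta_la\big)\big|.$$

Then $m_1$ is the left-hand side of (A.6), and $m_l$ converges to the supremum on its right-hand side.

Fix $a\in[-1,1]$, and choose $I\subset[-1,1]$ of length $\delta_{l+1}/\delta_l$ containing $a$. The polynomial $Q(w)=P(w,F_{l-1}(w)+\delta_la)$ has degree at most $2MN_{l-1}$. If $T_{N_l}(w)\in I$, then $F_{l-1}(w)+\delta_la$ is within $\delta_{l+1}$ of $F_l(w)$, so $|Q(w)|\le m_{l+1}$. By (A.7),

$$m_l\le(8\delta_l/\delta_{l+1})^{2MN_{l-1}/N_l}\,m_{l+1}.$$

The base-2 logarithm of the factor is $2M(3l^2+3l+4)2^{1-2l}$. Its sum over $l\ge1$ is at most $CM$, which proves (A.6). □

To prepare for Theorem 2, consider the means

$$\mu(u,y)=(u-2,\,u,\,-2,\,y)'.$$

For $u\in[1,2]$ and $|y|\le1$, they belong to model (2.2), and the signal is $\psi=y-\gamma(u)$. A sufficient statistic for $(u,y)$ is a pair of independent variables

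$$X_1\sim N\{u,1/(2n)\},\qquad X_2\sim N(\sqrt n\,y,1).$$

Given an integer $0\le M\le L+1$, choose $\tau=2^{-l}$ and $\rho$ such that

$$\frac{M+1}{12\sqrt{nL}}<\tau\le\frac{M+1}{6\sqrt{nL}},\qquad\rho=c_*\tau^\alpha\asymp b_{M+1}.\tag{A.8}$$

For $w\in[-1,1]$, generate $u$ as follows. Draw $u_0\sim N\{o_l,1/(2n)\}$ and, independently, $x=\pm\arccos w$ with a fair random sign. Let $u$ be the point of $\tau(x+2\pi\mathbf Z)$ nearest to $u_0$. Let $h_w$ be the resulting marginal density of $X_1$.

**LEMMA A.1.** *Suppose that $L\le n/(\log n)^5$ and that $n$ and $p$ are sufficiently large. For all $w,w'\in[-1,1]$:*

(i) *with probability at least $1-2p^{-4}$, we have $u\in[1,2]$ and $\gamma(u)=\rho G(w)$;*

(ii) *$h_w=\tilde h_w+e_w$, where $\tilde h_w(z)$ is a polynomial in $w$ of degree at most $M$ for each $z$, and $\int|e_w|\le p^{-3}$;*

(iii) *$\int h_w^2/h_{w'}\le e^{7(M+1)}$.*

**PROOF.** We have $\tau\le\sqrt{L/n}/2$ and $2^l\le12n$. Except with probability $2p^{-4}$,

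$$|u-o_l|\le2\sqrt{L/n}+\pi\tau\le4(\log n)^{-5/2}\le\frac1{4l(l+1)}.$$

On this event $\chi_l(u)=1$. Since $\cos(u/\tau)=w$, part (i) follows.

Let $f$ be the density of $u_0$ plus an independent uniform variable on $[-\pi\tau,\pi\tau]$. Given $x$, each lattice point $u$ is selected with probability $2\pi\tau f(u)$. Put $F_z(u)=f(u)\varphi(z-u)$, where $\varphi$ is the $N\{0,1/(2n)\}$ density. By Poisson summation, the density of $X_1$ at $z$, given $x$, is

$$2\pi\tau\sum_{r\in\mathbf Z}F_z(\tau x+2\pi\tau r)=\sum_{r\in\mathbf Z}\hat F_z(r/\tau)e^{\mathrm irx},\qquad\hat F_z(\lambda)=\int F_z(u)e^{-\mathrm i\lambda u}\,du.$$

Averaging over the sign of $x$ replaces $e^{\mathrm irx}$ by $T_{|r|}(w)$. Let $\tilde h_w$ collect the terms with $|r|\le M$.

The function $F_z$ is a positive mixture of normal densities with variance $1/(4n)$. Therefore

$$|\hat F_z(r/\tau)|\le\hat F_z(0)\,e^{-r^2/(8n\tau^2)}\le\hat F_z(0)\,p^{-4r^2/(M+1)^2}.$$

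Since $\int\hat F_z(0)\,dz=1$, the terms with $|r|>M$ have total $L_1$ norm at most $2(M+1)\sum_{i\ge1}p^{-4i^2}\le p^{-3}$. This proves (ii).

For (iii), generate the values $u$ and $u'$ for $w$ and $w'$ from the same $u_0$. Then $|u-u'|\le2\pi\tau$. Joint convexity of $(a,b)\mapsto a^2/b$ gives

$$\int h_w^2/h_{w'}\le\mathrm Ee^{2n(u-u')^2}\le e^{8\pi^2n\tau^2}.$$

The claim follows because $n\tau^2\le(M+1)/12$. □

**PROOF OF THEOREM 2.** Put $\varepsilon=\min(1,A_1s/p)$. By Chebyshev's inequality, $A_1=A_1(\eta)\ge1$ can be chosen so that a binomial$(p,\varepsilon)$ variable is less than $s$ with probability at most $\eta/4$. Since $R(\varepsilon)\ge A_1^{-1/2}R(s/p)$, it suffices to treat signals of size a small multiple of $R=R(\varepsilon)$.

Both constructions below have the following form. Choose $M$, and hence $\rho$ by (A.8). Let

$$\Gamma=\{(w,\rho G(w)):|w|\le1\},\qquad o=(-1,0)\in\Gamma.$$

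Take a probability measure $\sigma$ on points $(w,y)\in[-1,1]^2$ with $|y-\rho G(w)|\ge t$. Take also a signed measure $\nu=\nu_+-\nu_-$ on $\Gamma$, of total mass one, whose total variation norm satisfies $\varepsilon\|\nu\|\le1$. With $\delta_o$ the point mass at $o$, set

$$\pi_0=\varepsilon\nu_++(1-\varepsilon\|\nu_+\|)\delta_o,\qquad\pi_1=\varepsilon\sigma+\varepsilon\nu_-+(1-\varepsilon\|\nu_+\|)\delta_o.\tag{A.9}$$

These are probability measures, and $\pi_1-\pi_0=\varepsilon(\sigma-\nu)$ has norm at most 2.

Independently for each response, draw $(w,y)$ from $\pi_i$ and then generate $u$ as above. Let $f_i$ be the resulting density of $(X_1,X_2)$. By Lemma A.1(i), the parameters generated from $\pi_0$ satisfy $H_0$ except with probability $2p^{-3}$. Those generated from $\pi_1$ satisfy $H_a(s,t)$ except with probability $2p^{-3}+\eta/4$. Hence

$$\mathcal R(s,t)\ge1-\mathrm{TV}(f_0^{\otimes p},f_1^{\otimes p})-\eta/4-4p^{-3}.$$

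It remains to make the total variation distance at most $\eta/2$. Write $\ell=\log(e/\varepsilon)$.

*Step 1: signals of order $b_\ell$.* Let $M=\lfloor\log(1/\varepsilon)/\log C_0\rfloor$, and let $\sigma$ be the point mass at $(1,0)$. By Lemma 2(i) and the Hahn–Banach and Riesz theorems, there is a signed measure $\nu$ on $[-1,-1/2]\times\{0\}\subset\Gamma$ with

$$\|\nu\|\le C_0^M\le1/\varepsilon$$

that agrees with $\sigma$ on polynomials in $w$ of degree at most $M$. Both priors have $y=0$, so Lemma A.1(ii) gives $\int|f_1-f_0|\le2p^{-3}$. The product measures are thus within $p^{-2}$ in total variation.

The signal has size $\rho G(1)\ge\rho/2$. Since $M+1\ge\ell/C$, this is at least $b_\ell/C$. For any fixed constant $A_2$, the theorem is now proved in the case $R\le A_2b_\ell$.

*Step 2: choice of the degree.* Suppose that $R>A_2b_\ell$, and put $t=cR$. We will choose $c$ small and then $A_2$ large. The constants $C$ below depend on neither.

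Let $K$ be the largest $k\in\mathcal K$ with $v_k\le b_k$, or let $K=0$ if there is none. Then

$$R\le2\varepsilon^{-1/K}b_K\ \text{ if }K\ge2,\qquad R\le C\varepsilon^{-1/r}v_r\ \text{ for all even }r\ge K+2.\tag{A.10}$$

For $r\le L$, the second bound follows from $b_r<v_r$. For $r>L$, it follows from (A.1) and $v_r\ge\sqrt{L/(en)}$.

If $A_2$ is large, then $K\le\ell+2$. Otherwise there would be an even $k\in[\ell,\ell+2]$ with $2\le k\le K$. By (A.3), $v_k\le Cb_k$, and since $\varepsilon^{-1/k}\le e$, this would give $R\le Cb_\ell$.

Now take $M=K+1$, so that $\rho\asymp b_{K+2}\le Cb_\ell$. If $c$ is small and $cA_2$ is large, then

$$\rho\le t\le\sqrt{L/n}.\tag{A.11}$$

*Step 3: matching moments.* Let $\sigma$ put mass $1/2$ at each of $(-1,t)$ and $(-1,-t)$. Both points carry a signal of size $t$, because $G(-1)=0$. Odd powers of $y$ integrate to zero under $\sigma$. For $P$ of degree at most $K+1$ in each variable, Lemma 2(ii), applied to $P(w,\rho y)$, therefore gives

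$$\Big|\int P\,d\sigma\Big|\le C_0^{K+1}(t/\rho)^K\sup_\Gamma|P|.$$

Consequently there is a signed measure $\nu$ on $\Gamma$ that agrees with $\sigma$ on all these polynomials and satisfies

$$\|\nu\|\le C_0^{K+1}(t/\rho)^K.\tag{A.12}$$

If $K\ge2$, then (A.10) gives $\varepsilon\|\nu\|\le(Cc)^K\le1/2$. If $K=0$, we take $\nu=\delta_o$, which has the required properties and gives $\pi_0=\delta_o$. In both cases (A.9) is well defined, and

$$f_0(z_1,z_2)\ge\tfrac12h_{-1}(z_1)\phi(z_2),\tag{A.13}$$

where $\phi$ is the standard normal density.

*Step 4: distance between the mixtures.* The generating function of the Hermite polynomials gives

$$f_1-f_0=\varepsilon\int h_w(z_1)\,\phi(z_2)\sum_{r\ge0}\frac{(\sqrt n\,y)^r}{r!}\mathrm{He}_r(z_2)\,d(\sigma-\nu)(w,y)=\Delta_1+\Delta_2,$$

where $\Delta_1$ contains the terms with $r\le K+1$ and $\Delta_2$ contains the rest.

By Step 3, $h_w$ can be replaced by $e_w$ in $\Delta_1$. By (A.11), the truncated Hermite sum has $L_2(\phi)$ norm at most $e^{ny^2/2}\le\sqrt p$. Thus

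$$\int|\Delta_1|\le2p^{-5/2}.\tag{A.14}$$

For $\Delta_2$, define $\mathcal E(y)=\{\sum_{r\ge K+2}(ny^2)^r/r!\}^{1/2}$. Minkowski's inequality, (A.13) and Lemma A.1(iii) yield

$$\Big(\int\frac{\Delta_2^2}{f_0}\Big)^{1/2}\le\sqrt2\,\varepsilon\,e^{7(K+2)/2}\big\{\mathcal E(t)+\|\nu\|\mathcal E(\rho)\big\}.$$

Since $\mathcal E(\rho)\le(\rho/t)^{K+2}\mathcal E(t)$, it follows from (A.12) that

$$\int\frac{\Delta_2^2}{f_0}\le\varepsilon^2\sum_{r\ge K+2}a_r,\qquad a_r=\frac{(C_2nt^2)^r}{r!},$$

for a constant $C_2$. For even $r\ge K+2$, (A.10) and $r!\ge(r/e)^r$ give $\varepsilon^2a_r\le(Cc^2)^r/p$. For odd $r$, we have $a_r^2\le2a_{r-1}a_{r+1}$, and so $a_r\le a_{r-1}+a_{r+1}$. For small $c$, we conclude that

$$\int\Delta_2^2/f_0\le Cc^4/p.\tag{A.15}$$

Considering separately the points where $|\Delta_1|\ge|\Delta_2|$ and where $|\Delta_1|<|\Delta_2|$, we have

$$\big(\sqrt{f_1}-\sqrt{f_0}\big)^2\le\frac{(f_1-f_0)^2}{f_1+f_0}\le2|\Delta_1|+\frac{4\Delta_2^2}{f_0}.$$

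Squared Hellinger distance is subadditive over products. Hence (A.14) and (A.15) give

$$\mathrm{TV}(f_0^{\otimes p},f_1^{\otimes p})^2\le p\int\big(\sqrt{f_1}-\sqrt{f_0}\big)^2\le4p^{-3/2}+Cc^4.$$

Choose $c$ so that this is at most $\eta^2/4$ for large $p$, and then choose $A_2$ as in Step 2. Together with Step 1, this proves the theorem. □

**PROOF OF COROLLARY 1.** Let $\varepsilon=s/p$. The classical rate is of order $\varepsilon^{-1/2}v_2$. Every term of (2.3) with $k\ge4$ exceeds it by a factor of order at least $p^{(1/2-\kappa)/4}$. So $R(\varepsilon)$ has the classical order exactly when $b_2\lesssim v_2$, which is the condition in (i).

For (ii), uniformly in $k\in\mathcal K$, we have $nv_k^2=p^{-1/k+o(1)}$ and $nb_k^2=p^{-\zeta+o(1)}$. Thus $nR(\varepsilon)^2=p^{-\vartheta+o(1)}$, where

$$\vartheta=\max_{k=2,4,\ldots}\{\min(1/k,\zeta)-2\kappa/k\}.$$

The expression in braces is nondecreasing for $k<1/\zeta$ and decreasing for $k\ge1/\zeta$. Its maximum is therefore (5.1), and Theorems 1 and 2 complete the proof. □

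**PROOF OF COROLLARY 2.** Put $\lambda=n/L$ and $x=L/k$. Up to a constant factor, the $k$th term of (2.3) is

$$e^{(\kappa-1/2)x}(\lambda x)^{-1/2}+e^{\kappa x}\lambda^{-\alpha/2}x^{-\alpha}.$$

The two summands are equal at a solution $x_0\sim(\alpha-1)\log\lambda$ of

$$x=(\alpha-1)\log\lambda+(2\alpha-1)\log x.$$

Their common value there is $\lambda^{\kappa(\alpha-1)-\alpha/2}x_0^{\kappa(2\alpha-1)-\alpha}$. The first summand is decreasing, and the second is increasing for $x\ge x_0$ once $\lambda$ is large. So the sum is never below this common value.

Near $x_0$, the points $L/k$ with $k\in\mathcal K$ have spacing $O(x_0^2/L)=O(1)$. The common value is therefore attained up to a constant factor. Squaring it and multiplying by $\lambda$ gives (5.2). □

**PROOF OF THEOREM 3.** The link has a Lipschitz second derivative, so (i) follows from Corollary 1 with $\alpha=3$.

For (ii), put $\zeta=2\xi$ and take $K$ as in (5.1). Since $\zeta\ge1/14$, we have $K\le12$. Also $\vartheta(\kappa,\zeta)<\zeta$. By monotonicity in $t$, we may assume that $\vartheta(\kappa,\zeta)<\theta<\zeta$.

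Write $d=(1,-1,-1,1)'$ and $\mu=x+yd/4$, with $x\in d^\perp$. Then

$$\psi=y+F(\mu),\qquad F(\mu)=\sum_{i=1}^4d_i\max(\mu_i,0)^3.$$

The signal $\psi$ increases in $y$ with slope at least one. In particular, $|\psi|\ge|y|$ when $x=0$. For $x=\tau w$ with $|w|\le1$, the equation $\psi=0$ has a unique solution $y=\tau^3G_\tau(w)$, and $|G_\tau(w)|\le|F(w)|\le1$. By homogeneity of $F$,

$$G_\tau(w)=-F\{w+\tau^2G_\tau(w)d/4\}\to-F(w)$$

uniformly as $\tau\to0$.

The hyperplane $d^\perp$ meets 14 of the 16 open orthants, missing only those that contain $d$ and $-d$. On these 14 cones, $F$ coincides with 14 distinct polynomials, because $w_1^3$, $w_2^3$, $w_3^3$ and $(w_2+w_3-w_1)^3$ are linearly independent. Suppose that a polynomial $P(w,y)$ of degree at most 13 in $y$ vanishes on the graph of $-F$ over the unit ball. It then has 14 distinct roots in the ring of polynomials in $w$, so $P=0$.

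Fix $J$, and consider the polynomials of degree at most $J$ in $w$ and at most $K+1$ in $y$. Equivalence of norms on this finite-dimensional space and the uniform convergence of $G_\tau$ give, for all small $\tau$,

$$\|P\|_*\le C_J\sup_{|w|\le1}|P(w,G_\tau(w))|.\tag{A.16}$$

Take $\tau=n^{-1/2}p^{-\delta}$, $\rho=\tau^3$, $J=\lceil1/\delta\rceil$ and $\varepsilon=2s/p$, where $\delta>0$ is fixed so that $K(\zeta-\theta+6\delta)<2\kappa$. This is possible by (5.1) and $\kappa>0$. We have $(t/\rho)^2\asymp p^{\zeta-\theta+6\delta}\to\infty$.

Let $\sigma$ put mass $1/2$ at each of the points $(x,y)=(0,\pm t)$. As in Step 3 above, (A.16) gives a signed measure $\nu$ on the null points $(\tau w,\rho G_\tau(w))$, $|w|\le1$. It agrees with $\sigma$ on polynomials of degree at most $J$ in $x$ and at most $K+1$ in $y$, and it satisfies

$$\|\nu\|\le C_J(t/\rho)^K,\qquad\varepsilon\|\nu\|\to0.$$

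Define priors by (A.9), with $o$ now the origin. Let $f_0$ and $f_1$ be the corresponding densities of the sample mean. For large $p$, $f_0$ is at least half of the $N(0,I_4/n)$ density. In orthonormal coordinates the mean is $(x,y/2)$, so the Hermite expansion gives

$$\int\frac{(f_1-f_0)^2}{f_0}\le2\varepsilon^2\sum_{a,r}\frac{n^{|a|+r}}{a!\,r!}\Big\{\int x^a(y/2)^r\,d(\sigma-\nu)\Big\}^2,$$

where $a$ runs over three-dimensional multi-indices and $r\ge0$.

The terms with $|a|\le J$ and $r\le K+1$ vanish. The terms with $|a|>J$ involve only $\nu$, and they sum to $O\{(n\tau^2)^{J+1}\}=o(1/p)$. For $r\ge K+2$, the integral is at most $C\tau^{|a|}t^r$ in absolute value. These terms sum to

$$O\{\varepsilon^2(nt^2)^{K+2}\}=O\big(p^{-2\kappa-\theta(K+2)}\big)=o(1/p),$$

since $\theta>(1-2\kappa)/(K+2)$.

Thus $\mathrm{TV}(f_0^{\otimes p},f_1^{\otimes p})\to0$. The first prior is supported on $H_0$, and the second satisfies $H_a(s,t)$ with probability tending to one. This proves (ii). □
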